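# Qualified Optimality Conditions without Stability Hypotheses for Some State-Constrained Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study optimal control problems for a monotone semilinear elliptic equation in dimension $n\le3$, with a bounded convex set $K$ of distributed controls and a pointwise state constraint $g(y)\le\delta$. Bonnans and Casas obtained the optimality conditions in qualified form under a stability hypothesis, which holds for almost every $\delta$. We remove this hypothesis when $K$ is defined by pointwise bounds and contains a control that does not change sign, in particular whenever the bounds are constant. If $n=1$, no sign condition is needed. For every $\delta$ above the feasibility threshold, the constraint, written as two bounds on the state, then satisfies the linearized Slater condition at all feasible controls, and every local solution has a Lagrange multiplier. If $\delta$ is also a regular value of $g$, the optimal cost is Lipschitz near $\delta$. Two examples show that the sign condition cannot be omitted for $n=2,3$, and that for general convex $K$ the multipliers may fail to exist on any prescribed null subset of an interval of levels $\delta$.

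## 1 Introduction

This paper deals with the existence of Lagrange multipliers for the control of a semilinear elliptic equation under the constraints $u\in K$ and $g(y_u)\le\delta$. Theorem 2 of Bonnans and Casas [4] gives optimality conditions of Fritz John type for this problem. It also shows that the multiplier $\bar\alpha$ of the cost can be taken equal to one if the problem is strongly stable on the right, a form of Clarke's calmness [8]. Since the optimal cost is monotone in $\delta$, almost every level has this property, but that argument says nothing about a given level. The same hypothesis is used for Pontryagin's principle in [5].

The usual alternative is the linearized Slater condition; see Casas [6] and, for more recent work, [1], [12]. It involves the unknown optimal control and is generally assumed. One would prefer to assume only that some control is strictly feasible, which is true for all $\delta$ above the feasibility threshold $\delta_0$. This is known to be enough for linear equations and convex constraints; see [4, Corollary 1] and Sumin [18]. With pointwise control bounds and a unilateral state constraint it is also enough, by a direct use of the maximum principle. Neitzel and Wachsmuth [15] work with a strictly feasible control for the obstacle problem, where a unilateral state constraint defines a convex set of controls. None of these arguments applies to a nonlinear equation with a bilateral constraint such as $|y|\le\delta$.

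We prove that strict feasibility is nevertheless sufficient for the usual control sets. Let $K=\{u_a\le u\le u_b\}$ with $u_a,u_b\in L^\infty(\Omega)$, and suppose that $u_a\le0$, or $u_b\ge0$, or $n=1$. Constant bounds always satisfy one of the first two conditions. Then, for **every** $\delta>\delta_0$, every local solution satisfies the qualified optimality system for the two state bounds determined by $g$ and $\delta$. No feasible control has a nonzero multiplier with $\bar\alpha=0$. If $\delta$ is a regular value of $g$, we obtain the system of [4] with $\bar\alpha=1$, and strong stability becomes a conclusion. The result also covers some sets with integral constraints. It needs neither convexity of the nonlinearity nor information on the set where the control bounds are active.

Some restriction on $K$ is unavoidable. For $n=2,3$ we construct a problem with pointwise control bounds and a strictly feasible control whose unique solution has no multiplier. For general convex $K$ we show that the exceptional levels can include any null subset of an interval. Thus "almost every $\delta$" cannot be improved in the full generality of [4]. By contrast, semi-algebraic programs have only finitely many exceptional levels [3].

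The proof constructs the Slater direction between a subsolution and a supersolution, by a penalization of Lewy–Stampacchia type [14]. The main point is to find two such barriers that are ordered. The maximum principle was used for a different purpose by Casas, Mateos and Vexler [7], namely to improve the regularity of the multipliers. Compatibility inequalities between control and state bounds, like those in **H3)** below, are familiar in that theory. For qualified conditions in nonmonotone problems without state constraints, see Vexler [19].

In Section 2 we state the problem and the hypotheses. Section 3 establishes the linearized Slater condition and the stability of the problem. The optimality conditions are proved in Section 4, and Section 5 contains the counterexamples.

## 2 Setting of the control problem

Let $\Omega\subset\mathbb R^n$, $n\le 3$, be open, bounded and convex, with boundary $\Gamma$. We set

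$$A_0y=-\sum_{i,j=1}^n\partial_{x_j}(a_{ij}\partial_{x_i}y),\qquad Ay=A_0y+a_0y,$$

where the coefficients $a_{ij}\in C^{0,1}(\overline\Omega)$ are uniformly elliptic and $0\le a_0\in L^\infty(\Omega)$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $M(\Omega)$ for the dual of $C_0(\Omega)$, and $Y=H^2(\Omega)\cap H_0^1(\Omega)$. The space $Y$ is compactly embedded in $C_0(\Omega)$.

If $d$ is measurable and $0\le d\le\Lambda$, then $A_0+d$ is an isomorphism from $Y$ onto $L^2(\Omega)$, and its inverse is bounded uniformly in $d$; see [11]. It satisfies the weak and strong maximum principles [10, Theorems 8.1 and 8.19]. For $\nu\in M(\Omega)$, the equation $A_0^\star p+dp=\nu$, $p|_\Gamma=0$, is understood as

$$\int_\Omega p\,(A_0z+dz)\,dx=\int_\Omega z\,d\nu\qquad\forall z\in Y.$$

It has a unique solution in $L^2(\Omega)$, which belongs to $W_0^{1,s}(\Omega)$ for all $1\le s<n/(n-1)$; see [17].

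Let $\phi\in C^1(\mathbb R)$ be nondecreasing, with $\phi(0)=0$. The state $y_u\in Y$ is the unique solution of

$$Ay+\phi(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma;\tag{1}$$

see [4, Section 2]. The control problem is

$$(P_\delta)\quad\begin{cases}\text{minimize }\ J(u)=\displaystyle\int_\Omega L(x,y_u(x),u(x))\,dx\\[2mm] \text{subject to } u\in K\ \text{ and }\ g(y_u(x))\le\delta\quad\forall x\in\overline\Omega.\end{cases}$$

The following hypotheses are in force throughout.

**H1)** $K$ is a nonempty, convex, bounded and weakly-$\star$ closed subset of $L^\infty(\Omega)$, and $g:\mathbb R\to\mathbb R$ is continuous.

**H2)** $L$ is measurable in $x$ and of class $C^1$ in $(y,u)$. For $(y,u)$ in any bounded set, $|L|+|L_y|+|L_u|$ is bounded by an integrable function of $x$.

Convexity of $L$ in $u$ ensures that solutions exist [4, Theorem 1], but we do not need it.

Let $z_{u,v}\in Y$ solve $Az+\phi'(y_u)z=v$. The states of controls in $K$ form a bounded subset of $Y$. By compactness, if $u_j\to u$ weakly-$\star$ in $K$ and $\hat u\in K$, then

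$$y_{u_j}\to y_u\quad\text{and}\quad z_{u_j,\hat u-u_j}\to z_{u,\hat u-u}\quad\text{uniformly in }\overline\Omega.\tag{2}$$

The difference of two states solves a linear equation with a bounded nonnegative potential. Hence $u\mapsto y_u$ and $J$ are Lipschitz on $K$ for the norm of $L^\infty(\Omega)$. Moreover,

$$\sup_{u,\hat u\in K}\|y_{u+s(\hat u-u)}-y_u-sz_{u,\hat u-u}\|_\infty=o(s)\quad\text{as }s\searrow0.\tag{3}$$

Indeed, the remainder solves the linearized equation with a right hand side that is $o(s)$, because $\phi'$ is uniformly continuous on bounded sets. By dominated convergence, the directional derivative of the cost is $J'(u)v=\int_\Omega(L_yz_{u,v}+L_uv)\,dx$.

The feasibility threshold is

$$\delta_0=\min_{u\in K}\max_{x\in\overline\Omega}g(y_u(x))\ge g(0),$$

where the minimum is attained by (2). Put $R=1+\sup_{u\in K}\|y_u\|_\infty$. For $\delta>\delta_0$, let $[b_-,b_+]=[b_-(\delta),b_+(\delta)]$ be the connected component of $0$ in $\{t\in[-R,R]:g(t)\le\delta\}$. The range of a state is a compact subinterval of $(-R,R)$ containing $0$. Therefore, for $u\in K$,

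$$g(y_u)\le\delta\ \text{ in }\overline\Omega\iff b_-\le y_u\le b_+\ \text{ in }\overline\Omega.\tag{4}$$

If $g(y_u)<\delta$ in $\overline\Omega$, then $b_-<y_u<b_+$ in $\overline\Omega$. In particular $b_-<0<b_+$.

**Definition 1** *A level $\delta$ is called regular if $g$ is of class $C^1$, with $g'\ne0$, near every point where $g=\delta$. A control $k\in K$ is called a centre of $K$ if, for every $u\in K$, all measurable functions lying almost everywhere between $k$ and $u$ belong to $K$.*

Every element of a *box* $\{u:u_a\le u\le u_b\}$, with $u_a,u_b\in L^\infty(\Omega)$, is a centre of it. If $u_a\le0\le u_b$, then $0$ is also a centre of the intersection of the box with a ball $\{\|u\|_q\le c\}$.

Our structural hypothesis, which will be stated whenever it is used, is the following.

**H3)** $K$ has a centre $u_0$ with $g(y_{u_0})<\delta$ in $\overline\Omega$, and at least one of these conditions holds:

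- (i) $K$ has a centre $k$ with $k\le Ab_++\phi(b_+)$ a.e. in $\Omega$;
- (ii) $K$ has a centre $k$ with $k\ge Ab_-+\phi(b_-)$ a.e. in $\Omega$;
- (iii) $n=1$.

**Proposition 1** *Hypothesis **H3)** holds for every $\delta>\delta_0$ in each of the following cases:*

1. *$K$ is a box with $u_a\le0$ a.e. or with $u_b\ge0$ a.e., for instance any box with constant bounds;*
2. *$K$ is a box and $n=1$;*
3. *$0$ is a centre of $K$.*

*Proof.* Since $Ab_\pm=a_0b_\pm$, we have $Ab_-+\phi(b_-)\le0\le Ab_++\phi(b_+)$. For a box, let $u_0$ be feasible for $(P_{\delta_0})$, and in the first case take $k=u_a$ or $k=u_b$. In the third case $\delta_0=g(0)$, and we take $u_0=k=0$. ■

## 3 The Slater condition and the stability of $(P_\delta)$

In the next theorem the state bounds may depend on $x$. Let $e\in Y$ be the solution of $A_0e=1$.

**Theorem 1** *Let $b_-,b_+\in H^2(\Omega)$. Assume that $K$ has a centre $u_0$ with $b_-+\sigma\le y_{u_0}\le b_+-\sigma$ for some $\sigma>0$, and that one of the conditions (i)–(iii) holds. Then there exists $\tau>0$ with the following property: for every $u\in K$ with $b_-\le y_u\le b_+$ there is $\hat u\in K$ such that*

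$$b_-+\tau\le y_u+z_{u,\hat u-u}\le b_+-\tau\quad\text{in }\overline\Omega.\tag{5}$$

*In cases (i) and (ii) one can take*

$$\tau=M\Big(\frac{\sigma}{8M}\Big)^{m^2},\qquad m=3+2\Lambda\|e\|_\infty,\tag{6}$$

*where $M=\|b_+-b_-\|_\infty$ and $\Lambda=\|a_0\|_\infty+\max\{\phi'(t):\min b_-\le t\le\max b_+\}$.*

We need two lemmas on linear equations. The first one is a version of the classical Lewy–Stampacchia inequality for two obstacles, and we include its short proof.

**Lemma 1** *Let $d,f_-,f_+\in L^\infty(\Omega)$ be nonnegative and let $B=A_0+d$. Let $\psi_\pm\in H^1(\Omega)\cap C(\overline\Omega)$ satisfy $\psi_-\le\psi_+$ in $\Omega$, $\psi_-\le0\le\psi_+$ on $\Gamma$ and, in the weak sense,*

$$B\psi_-\le f_+,\qquad B\psi_+\ge-f_-.$$

*Then there is $z\in Y$ with $\psi_-\le z\le\psi_+$ and $-f_-\le Bz\le f_+$.*

*Proof.* For $\epsilon>0$ put $\theta_\epsilon(t)=\min\{1,t^+/\epsilon\}$. The equation

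$$Bz_\epsilon=f_+\theta_\epsilon(\psi_--z_\epsilon)-f_-\theta_\epsilon(z_\epsilon-\psi_+)$$

has a solution $z_\epsilon\in Y$, because its right hand side is bounded, Lipschitz and nonincreasing in $z_\epsilon$. Clearly $-f_-\le Bz_\epsilon\le f_+$.

Let $\xi=(z_\epsilon-\psi_+-\epsilon)^+\in H^1_0(\Omega)$. Where $\xi>0$ we have $Bz_\epsilon=-f_-$. Hence

$$c\|\nabla\xi\|_2^2\le\langle B(z_\epsilon-\psi_+),\xi\rangle\le0,$$

and $z_\epsilon\le\psi_++\epsilon$. In the same way $z_\epsilon\ge\psi_--\epsilon$. The family $\{z_\epsilon\}$ is bounded in $Y$, and any weak limit point as $\epsilon\to0$ has the required properties. ■

The second lemma provides the barriers. It allows three unrelated potentials, which is what the nonlinear equation requires.

**Lemma 2** *Let $0<\sigma\le M$ and $\Lambda\ge0$, and define $m$ and $\tau$ by (6). Let $c_1,c_2,d$ be measurable with values in $[0,\Lambda]$, and let $f_\pm\in L^\infty(\Omega)$ be nonnegative. Suppose that $v\in H^2(\Omega)$ and $w\in Y$ satisfy $w^+\le v\le M$ in $\Omega$, $v\ge\sigma$ on $\Gamma$, and*

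$$A_0v+c_1v\ge-f_-,\qquad A_0w+c_2w\le f_+.$$

*Then there is $z\in Y$ such that*

$$-f_-\le A_0z+dz\le f_+,\qquad\tau-(\sigma-w)^+\le z\le v-\tau.$$

*Proof.* By homogeneity we may assume $M=1$. Put $B=A_0+d$ and $\zeta=1+e/\|e\|_\infty$. Then

$$1\le\zeta\le2,\qquad\zeta=1\text{ on }\Gamma,\qquad(m-1)A_0\zeta\ge2\Lambda\ge\Lambda\zeta.$$

If $\xi\in H^2(\Omega)$, $t=\xi/\zeta$, and $h$ is of class $C^2$ near the range of $t$, then $\zeta h(t)\in H^2(\Omega)$ because $n\le3$. The chain rule gives the classical identity

$$A_0(\zeta h(t))=h'(t)A_0\xi+(h(t)-th'(t))A_0\zeta-\zeta h''(t)\sum_{i,j}a_{ij}\partial_{x_i}t\,\partial_{x_j}t.\tag{7}$$

We introduce the constants

$$N=\tau^{1/m-1}=(8/\sigma)^{m(m-1)}\ge m,\qquad\epsilon=(\sigma/2)^m=4^mN\tau,$$

and the functions

$$\Phi_-=\zeta^{1-m}(w^+)^m,\qquad\Phi_+=\zeta^{1-1/m}(v+\tau)^{1/m}.$$

First apply (7) with the convex function $h(t)=(t^+)^m$ and $t=w/\zeta\le1$:

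$$A_0\Phi_-\le m(t^+)^{m-1}(f_+-c_2w)-\Lambda\zeta(t^+)^m\le mf_+-\Lambda\Phi_-.$$

Thus $B\Phi_-\le Nf_+$. The same computation with $\xi=1$ gives $B\zeta^{1-m}\le0$.

Next apply (7) with the concave function $h(t)=t^{1/m}$ and $t=(v+\tau)/\zeta\ge\tau/2$. Since $A_0v\ge-f_--\Lambda\zeta t$, we get

$$A_0\Phi_+\ge\frac1m t^{1/m-1}(-f_--\Lambda\zeta t)+\frac1m t^{1/m}\Lambda\zeta=-\frac1mt^{1/m-1}f_-\ge-\frac{2N}{m}f_-.$$

Thus $B\Phi_+\ge-Nf_-$.

Now define

$$\psi_-=\Phi_--\epsilon,\qquad\psi_+=\Phi_+-\epsilon\zeta^{1-m}.$$

We have $B\psi_-\le Nf_+$ and $B\psi_+\ge-Nf_-$. The inequalities $\Phi_-\le v^m\le v^{1/m}\le\Phi_+$ and $\zeta^{1-m}\le1$ show that $\psi_-\le\psi_+$. On $\Gamma$ we have $\psi_-=-\epsilon$ and $\psi_+\ge\sigma^{1/m}-\epsilon\ge0$. By Lemma 1 there is $z\in Y$ with

$$-f_-\le Bz\le f_+,\qquad\psi_-\le Nz\le\psi_+.$$

It remains to estimate the barriers. By concavity $(v+\tau)^{1/m}\le N\tau+Nv/m$, so

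$$\psi_+\le2N\tau+\frac{2N}{m}v-2^{m+1}N\tau\le N(v-\tau).$$

By convexity $(w^+)^m\ge\sigma^m-m(\sigma-w)^+$. Since $2^{1-m}\sigma^m=2\epsilon$ and $m2^{1-m}\le1$, it follows that

$$\psi_-\ge\epsilon-(\sigma-w)^+\ge N\big(\tau-(\sigma-w)^+\big).\qquad■$$

We also need some notation. Let

$$O=\{\xi\in C_0(\Omega):b_-<\xi<b_+\text{ in }\overline\Omega\}.$$

This set is open and convex, and it contains $y_{u_0}$. Its closure is given by the non-strict inequalities. For $y\in\overline O$, let $\mathcal N(y)$ be the set of $\nu\in M(\Omega)$ such that $\int_\Omega(\xi-y)\,d\nu\le0$ for all $\xi\in O$. Equivalently, the Jordan decomposition of $\nu$ satisfies

$$\operatorname{supp}\nu^+\subset\{y=b_+\},\qquad\operatorname{supp}\nu^-\subset\{y=b_-\}.$$

*Proof of Theorem 1: cases (i) and (ii).* Changing the signs of controls and states, and replacing $\phi(t)$ by $-\phi(-t)$, reduces (ii) to (i). Assume (i), write $y=y_u$, and put

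$$v=b_+-y,\qquad w=y_{u_0}-y,\qquad f_-=(u-k)^+,\qquad f_+=(u_0-u)^+.$$

Then $w^+\le v\le M$ in $\Omega$ and $v\ge\sigma$ on $\Gamma$. The potentials

$$c_1=a_0+\int_0^1\phi'(y+sv)\,ds,\qquad c_2=a_0+\int_0^1\phi'(y+sw)\,ds,\qquad d=a_0+\phi'(y)$$

take values in $[0,\Lambda]$, and

$$A_0v+c_1v=Ab_++\phi(b_+)-u\ge k-u\ge-f_-,\qquad A_0w+c_2w=u_0-u\le f_+.$$

Let $z$ be given by Lemma 2 and set $\hat u=u+A_0z+dz$, so that $z=z_{u,\hat u-u}$. Since $y+v=b_+$ and $y-(\sigma-w)^+=\min\{y,y_{u_0}-\sigma\}\ge b_-$, we obtain (5).

Finally, $\min\{u,k\}\le\hat u\le\max\{u,u_0\}$. The function $u'=\min\{u,\hat u\}$ lies between $u$ and the centre $k$, so $u'\in K$. The function $\hat u$ lies between $u'$ and the centre $u_0$, so $\hat u\in K$. ■

*Proof of Theorem 1: case (iii).* By (2) and the weak-$\star$ sequential compactness of the feasible set, it suffices to obtain (5) with $\tau$ depending on $u$. Suppose that this is impossible for some feasible $u$, and write $y=y_u$.

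The convex set $\{y+z_{u,\hat u-u}:\hat u\in K\}$ then contains $y\in\overline O$ and does not meet $O$. By separation there is a nonzero $\nu\in\mathcal N(y)$ such that

$$\int_\Omega p\,(\hat u-u)\,dx=\int_\Omega z_{u,\hat u-u}\,d\nu\ge0\qquad\forall\hat u\in K,$$

where $p\in H_0^1(\Omega)\setminus\{0\}$ solves $Ap+\phi'(y)p=\nu$. Taking $\hat u=u+\chi_E(u_0-u)$ for all measurable sets $E$, we find $p(u_0-u)\ge0$ a.e.

The function $w=y-y_{u_0}$ solves $A_0w+cw=u-u_0$ with a bounded $c\ge0$. Thus

$$p\,(A_0w+cw)\le0,\qquad w\ge\sigma\text{ on }\operatorname{supp}\nu^+,\qquad w\le-\sigma\text{ on }\operatorname{supp}\nu^-.$$

Let $I=(l,r)$ be a component of $\{p\ne0\}$, and let $s_I$ be the sign of $p$ in $I$. There is a point of $I$ where $s_Iw\ge\sigma$. Otherwise $s_I\nu\le0$ in $I$, and $s_Ip$ would be a positive subsolution vanishing at both ends. Since $s_Iw$ is a subsolution in $I$, it is therefore positive at $l$ or at $r$.

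Fix one component $I$. After a reflection we may assume that $s_Iw(r)>0$. Then $r\in\Omega$, and $s_I\nu\ge0$ near $r$. So $s_Ip$ is a supersolution near $r$, positive on the left of $r$ and zero at $r$. If $s_Ip(x')\ge0$ at some $x'>r$ close to $r$, the weak and strong maximum principles on $(r-h,x')$, with $h>0$ small, would give $p\equiv0$ there, which is false.

Hence there is an adjacent component $I'=(r,r')$ with $s_{I'}=-s_I$. As $s_{I'}w(r)<0$, we must have $s_{I'}w(r')>0$, and the argument can be repeated indefinitely. We obtain an increasing sequence of points at which $w$ is alternately at least $\sigma$ and at most $-\sigma$. This contradicts the uniform continuity of $w$. ■

Stability now follows by a standard argument, in the spirit of Robinson [16].

**Proposition 2** *Assume **H3)** and let $\delta$ be regular. There exist $\epsilon,C>0$ such that, whenever $\delta',\delta''\in[\delta-\epsilon,\delta+\epsilon]$, every feasible control of $(P_{\delta'})$ is at $L^\infty$-distance at most $C|\delta'-\delta''|$ from a feasible control of $(P_{\delta''})$, and*

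$$|\inf(P_{\delta'})-\inf(P_{\delta''})|\le C|\delta'-\delta''|.$$

*In particular $(P_\delta)$ is strongly stable on both sides in the sense of [4].*

*Proof.* Since $\delta$ is regular, $g<\delta$ in $(b_-,b_+)$. Hence, for $\delta'$ near $\delta$, each of $b_\pm(\delta')$ is either equal to $\pm R$ or given by a local inverse of $g$, truncated at $\pm R$. These functions are therefore Lipschitz near $\delta$, with some constant $C_1$.

We claim that there are $\tau,\epsilon>0$ such that, for $|\delta'-\delta|\le\epsilon$, every feasible $u$ of $(P_{\delta'})$ admits $\hat u\in K$ satisfying (5) with the bounds $b_\pm(\delta')$. Otherwise this fails with $\tau=1/j$ for some $\delta_j\to\delta$ and some $u_j$ feasible for $(P_{\delta_j})$. A subsequence converges weakly-$\star$ to a feasible control $u$ of $(P_\delta)$. By (2), the control $\hat u$ that Theorem 1 assigns to $u$ also serves for $u_j$ when $j$ is large, a contradiction.

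Let $u$ and $\hat u$ be as in the claim, and put $u_s=u+s(\hat u-u)$. By (3),

$$y_{u_s}=(1-s)y_u+s(y_u+z_{u,\hat u-u})+o(s).$$

So there is $s_0\in(0,1]$, independent of $u$ and $\delta'$, such that

$$b_-(\delta')+s\tau/2\le y_{u_s}\le b_+(\delta')-s\tau/2\qquad\forall s\in[0,s_0].$$

After reducing $\epsilon$ we may take $s=2C_1|\delta'-\delta''|/\tau$, and then $u_s$ is feasible for $(P_{\delta''})$. Both assertions follow, since $K$ is bounded and $J$ is Lipschitz on $K$. ■

**Remark 1** *For $L$ convex in $u$, Theorem 5 of [4] proves the convergence of the finite element approximations considered there, provided that the optimal cost is continuous from the left at $\delta$. By Proposition 2, this hypothesis holds at every regular level $\delta>\delta_0$ in the cases of Proposition 1.*

## 4 Optimality conditions

For a feasible control $\bar u$ with state $\bar y$, we write $\bar L_y$ and $\bar L_u$ for the derivatives of $L$ at $(x,\bar y(x),\bar u(x))$. The optimality system is

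$$A^\star\bar p+\phi'(\bar y)\bar p=\bar\alpha\bar L_y+\bar\nu\ \text{ in }\Omega,\qquad\bar p=0\ \text{ on }\Gamma,\tag{8}$$

$$\operatorname{supp}\bar\nu^+\subset\{\bar y=b_+\},\qquad\operatorname{supp}\bar\nu^-\subset\{\bar y=b_-\},\tag{9}$$

$$\int_\Omega(\bar p+\bar\alpha\bar L_u)(u-\bar u)\,dx\ge0\qquad\forall u\in K.\tag{10}$$

The following is our main result.

**Theorem 2** *Assume **H3)**; for example, let $\delta>\delta_0$ be arbitrary and let $K$ be as in Proposition 1.*

1. *If $\bar u$ is a local solution of $(P_\delta)$ in the sense of $L^\infty(\Omega)$, then there exist $\bar\nu\in M(\Omega)$ and $\bar p\in W_0^{1,s}(\Omega)$, for all $1\le s<n/(n-1)$, satisfying (8)–(10) with $\bar\alpha=1$.*

2. *At any feasible control $\bar u$, every solution of (8)–(10) with $\bar\alpha\ge0$ satisfies*
$$\tau\|\bar\nu\|_{M(\Omega)}\le\bar\alpha\Big((b_+-b_-)\|\bar L_y\|_1+\operatorname{diam}_{L^\infty}(K)\,\|\bar L_u\|_1\Big),\tag{11}$$
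*where $\tau>0$ is given by Theorem 1 and depends neither on $\bar u$ nor on $L$. In particular, $\bar\alpha=0$ implies $\bar\nu=0$ and $\bar p=0$.*

3. *If $\delta$ is regular, then (9) holds if and only if $\bar\nu=g'(\bar y)\bar\mu$ for a nonnegative measure $\bar\mu$ supported in $\{g(\bar y)=\delta\}$. Thus every local solution satisfies the conditions (12)–(14) of [4, Theorem 2] with $\bar\alpha=1$.*

*Proof.* By (4) and **H3)**, Theorem 1 applies to the constants $b_\pm$. If $\bar p$ solves (8), then for every $v\in L^\infty(\Omega)$

$$\int_\Omega(\bar p+\bar\alpha\bar L_u)v\,dx=\bar\alpha J'(\bar u)v+\int_\Omega z_{\bar u,v}\,d\bar\nu.\tag{12}$$

We begin with the second assertion. Let $\hat u$ satisfy (5) at $\bar u$, and put $z=z_{\bar u,\hat u-\bar u}$. Then $z\le-\tau$ on $\operatorname{supp}\bar\nu^+$ and $z\ge\tau$ on $\operatorname{supp}\bar\nu^-$. From (10) and (12) we deduce

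$$\tau\|\bar\nu\|_{M(\Omega)}\le-\int_\Omega z\,d\bar\nu\le\bar\alpha\int_\Omega\big(\bar L_yz+\bar L_u(\hat u-\bar u)\big)\,dx.\tag{13}$$

Since $|z|\le b_+-b_-$, this gives (11).

Now let $\bar u$ be a local solution. If $u\in K$ and $\bar y+z_{\bar u,u-\bar u}\in O$, then (3) shows that $\bar u+s(u-\bar u)$ is feasible for small $s>0$. Hence $J'(\bar u)(u-\bar u)\ge0$. Consequently the convex set

$$\big\{\big(J'(\bar u)(u-\bar u),\ \bar y+z_{\bar u,u-\bar u}\big):u\in K\big\}\subset\mathbb R\times C_0(\Omega)$$

does not meet the open convex set $(-\infty,0)\times O$. There is therefore a nonzero pair $(\bar\alpha,\bar\nu)\in\mathbb R\times M(\Omega)$ with

$$\bar\alpha r+\int_\Omega(\xi-\bar y)\,d\bar\nu\le\bar\alpha J'(\bar u)(u-\bar u)+\int_\Omega z_{\bar u,u-\bar u}\,d\bar\nu$$

for all $r<0$, $\xi\in O$ and $u\in K$.

The choice $u=\bar u$ gives $\bar\alpha\ge0$ and $\bar\nu\in\mathcal N(\bar y)$, which is (9). Define $\bar p$ by (8). Letting $r\to0$ and $\xi\to\bar y$, and using (12), we get (10). By (11) we have $\bar\alpha>0$, and division by $\bar\alpha$ proves the first assertion.

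Finally, let $\delta$ be regular. Then $g<\delta$ in $(b_-,b_+)$. A bound $b_\pm$ that is attained by $\bar y$ differs from $\pm R$, so $g(b_\pm)=\delta$ and $\pm g'(b_\pm)>0$. Thus $\{g(\bar y)=\delta\}$ is the union of the two contact sets, and $\bar\mu=\bar\nu/g'(\bar y)$ gives the correspondence in the third assertion. ■

For the model problem with a power nonlinearity, other barriers give a much better constant, which depends neither on $\Omega$ nor on $A$.

**Proposition 3** *Let $\phi(t)=|t|^{r-1}t$ with $r\ge2$, $g(t)=|t|$ and $\delta>0$. Assume that $0$ is a centre of $K$. Then, at any feasible control, every solution of (8)–(10) with $\bar\alpha=1$ satisfies*

$$\|\bar\nu\|_{M(\Omega)}\le r\,\|\bar L_y\|_1+\frac r\delta\,\|\bar u\bar L_u\|_1.$$

*Proof.* We may assume $b_\pm=\pm\delta$, since otherwise $\bar\nu=0$. Put $\tau=\delta/r$, $B=A+\phi'(\bar y)$ and

$$\psi_+=\delta-\tau-\bar y^+,\qquad\psi_-=-\delta+\tau+\bar y^-.$$

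Then $\psi_+-\psi_-=2(\delta-\tau)-|\bar y|\ge0$, and $\psi_-\le0\le\psi_+$ on $\Gamma$. Kato's inequality $A\bar y^+\le\chi_{\{\bar y>0\}}A\bar y$, see [13], gives

$$B\psi_+\ge-\bar u^++\chi_{\{\bar y>0\}}\big[\phi(\bar y)+\phi'(\bar y)(\delta-\tau-\bar y)\big].$$

Where $\bar y>0$, the bracket equals $(r-1)\bar y^{r-1}(\delta-\bar y)\ge0$. So $B\psi_+\ge-\bar u^+$, and likewise $B\psi_-\le\bar u^-$.

Let $z$ be given by Lemma 1. The control $\hat u=\bar u+Bz$ lies between $0$ and $\bar u$, so $\hat u\in K$ and $|\hat u-\bar u|\le|\bar u|$. Moreover $|\bar y+z|\le\delta-\tau$ and $|z|\le\delta$. We conclude as in (13). ■

## 5 Two counterexamples

In this section $\Omega$ is the unit ball, $A=-\Delta$ and $\phi(t)=t^3$. We denote by $B_{1/2}$ the concentric ball of radius $1/2$, and by $\delta_{[x]}$ the Dirac measure at $x$. The first example shows that the alternative (i)–(iii) cannot be removed from **H3)**.

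**Theorem 3** *Let $n\in\{2,3\}$ and $g(t)=t^2$. There exist a box $K$ with Lipschitz bounds and a polynomial $u_d$ such that, for $L=\frac12(u-u_d(x))^2$, the following holds. We have $\delta_0<1$, the problem $(P_1)$ has a unique solution, and (8)–(10) has no solution with $\bar\alpha=1$ at this control.*

*Proof.* Put

$$\bar y=\tfrac{3\sqrt3}{2}\,x_1(1-|x|^2),\qquad\bar u=-\Delta\bar y+\bar y^3.$$

Then $|\bar y|\le1$. The values $\pm1$ are attained only at $x^\pm=(\pm1/\sqrt3,0,\dots,0)$, and these extrema are nondegenerate. Write $x=(x_1,x')$, $\Sigma=\Omega\cap\{x_1=0\}$ and $\Omega^+=\Omega\cap\{x_1>0\}$.

Let $G$ be the inverse of $-\Delta+3\bar y^2$ with Dirichlet conditions. It commutes with the coordinate reflections. It maps $W^{-1,4}(\Omega)$ into $W_0^{1,4}(\Omega)$, and hence compactly into $C_0(\Omega)$; so does $(-\Delta)^{-1}$.

*Step 1: a strictly feasible control.* For $h\in C_c^\infty(\Sigma)$, the function $z=G(h\,dS)$ is continuous, even in $x_1$, and smooth outside $\Sigma$. We choose $h\ne0$ satisfying the $n+1$ linear conditions $z(x^+)=0$ and $\nabla z(x^+)=0$. The function $q=G(\bar yz^2)$ is odd in $x_1$. Since $z\not\equiv0$, the strong maximum principle gives $q>0$ in $\Omega^+$.

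Write $h=h_1-h_2$ with $0\le h_i\in C_c^\infty(\Sigma)$. Let $0\le\varrho_\eta\in C_c^\infty(0,\eta)$ have integral one, and let $0\le\chi\in C_c^\infty(\Omega)$ be positive in $B_{1/2}$. For small $\eta>0$, the function

$$f_\eta(x)=h_1(x')\varrho_\eta(x_1)-h_2(x')\varrho_\eta(-x_1)+\eta x_1\chi(x)$$

belongs to $C_c^\infty(\Omega)$. It satisfies $x_1f_\eta\ge0$, with strict inequality in $B_{1/2}\setminus\Sigma$.

For $\xi\in C_c^\infty(\Omega)$ we have $\int|\xi(x_1,x')|\,dx'\le\|\nabla\xi\|_1$. Hence $f_\eta$ and $|f_\eta|$ are bounded in $W^{-1,4}(\Omega)$. Since $f_\eta\to h\,dS$ in distributions, $Gf_\eta\to z$ uniformly.

Given a small $\epsilon>0$, choose $\eta$ with $\|Gf_\eta-z\|_\infty\le\epsilon^2$. Put $f=\epsilon f_\eta$ and $\xi=y_{\bar u+f}-\bar y$. By comparison, $|\xi|\le(-\Delta)^{-1}|f|\le C\epsilon$. The identity $\xi=Gf-G(3\bar y\xi^2+\xi^3)$ gives first $\xi=\epsilon z+O(\epsilon^2)$, and then

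$$y_{\bar u+f}=\bar y+\epsilon z-3\epsilon^2q+O(\epsilon^3)\quad\text{uniformly in }\overline\Omega.$$

In fixed neighbourhoods of $x^\pm$ we have, with $c>0$,

$$\pm\bar y\le1-c|x-x^\pm|^2,\qquad|z|\le C|x-x^\pm|^2,\qquad\pm q\ge c.$$

Outside them, $|\bar y|$ is bounded away from $1$. Therefore $\|y_{\bar u+f}\|_\infty<1$ for small $\epsilon$. We fix such an $\epsilon$ and set

$$K=\{u:\bar u-f^-\le u\le\bar u+f^+\}.$$

Then $\delta_0<1$.

*Step 2: $\bar u$ is an isolated feasible control of $(P_1)$.* The function $P=G(\delta_{[x^+]}-\delta_{[x^-]})\in L^2(\Omega)$ is odd in $x_1$. Its restriction to $\Omega^+$ is therefore the Green function of $\Omega^+$ with pole $x^+$. By positivity and Hopf's lemma on $\Sigma$, we have $P/x_1\ge c>0$ a.e. on the compact set $\operatorname{supp}f$.

Let $\bar u+v\in K$ be feasible, and now put $\xi=y_{\bar u+v}-\bar y$. Then $x_1v\ge0$ and

$$0\ge\xi(x^+)-\xi(x^-)=\int_\Omega Pv\,dx-\int_\Omega P(3\bar y+\xi)\xi^2\,dx.$$

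The energy estimate and the boundedness of $K$ give $\|\xi\|_4\le C\|v\|_{6/5}\le C\|v\|_1^{5/6}$. Thus

$$S:=\int_\Omega|x_1||v|\,dx\le C\|P\|_2\|\xi\|_4^2\le C\|v\|_1^{5/3}.$$

On the other hand $|v|\le|f|\le C|x_1|$. Splitting $\Omega$ at $|x_1|=r$ gives $\|v\|_1\le Cr^2+S/r$ for every $r>0$, and so

$$\|v\|_1\le CS^{2/3}\le C\|v\|_1^{10/9}.$$

Hence there is $\rho>0$, independent of $v$, such that $v=0$ or $\|v\|_1\ge\rho$.

*Step 3: there is no multiplier.* Take $u_d=\bar u+\kappa x_2$ with $\kappa=\rho/(4|\Omega|)$. If $\bar u+v$ is feasible and $v\ne0$, then

$$J(\bar u+v)-J(\bar u)\ge\frac{\|v\|_1^2}{2|\Omega|}-\kappa\|v\|_1>0.$$

So $\bar u$ is the unique solution of $(P_1)$.

Suppose that (8)–(10) holds with $\bar\alpha=1$. Then $\bar p=G\bar\nu$, where $\bar\nu$ is supported in $\{x^+,x^-\}$. Thus $\bar p$ is continuous in $B_{1/2}$ and even in $x_2$. By (10), $(\bar p-\kappa x_2)f\ge0$ a.e. In $B_{1/2}$ the function $f$ has the sign of $x_1$, so $\bar p=\kappa x_2$ on $\Sigma\cap B_{1/2}$. This is impossible for a function that is even in $x_2$. ■

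The second example concerns general convex sets. It follows the idea of Whitney's arc of critical points [20] and uses two known results.

- (Assouad [2].) There exist an integer $k$, a number $c>0$ and a map $\gamma:[0,1]\to[-1,1]^k$ such that $c|s-t|\le|\gamma(s)-\gamma(t)|^2\le c^{-1}|s-t|$ for all $s,t$.
- (Coifman and Rochberg [9].) There is an absolute constant $C_*$ with the following property. If $0\ne f\in L^1(\mathbb R)$ and $W$ is the square root of the Hardy–Littlewood maximal function of $f$, then $|I|^{-1}\int_IW\le C_*\operatorname{ess\,inf}_IW<\infty$ for every bounded interval $I$.

**Theorem 4** *Let $n\le3$ and $g(t)=t$. There is $\eta>0$ with the following property. For every Lebesgue null set $E\subset(0,\eta)$ there exist a compact convex finite-dimensional set $K$ of smooth positive functions and a cost $L=-\ell(x)u$, with $\ell$ smooth, such that $\delta_0=1$ and, for every $t\in E$, the problem $(P_{1+t})$ has a unique solution, at which (8)–(10) has no solution with $\bar\alpha=1$.*

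*Proof.* *Step 1: construction.* Take open sets $U_j\supset E$ with $|U_j|\le2^{-j}$, and let $W$ correspond to $f=\chi_{[0,1]}+\sum_{j\ge1}\chi_{U_j}$. Then $W>0$, and $W\ge\sqrt j$ in $U_1\cap\dots\cap U_j$. Let $V(s)$ be a positive multiple of $\int_0^sW$, to be fixed below. The function $V$ is continuous and strictly increasing, $V'(t)=+\infty$ for $t\in E$, and

$$\frac{V(s)-V(\bar s)}{s-\bar s}\le C_*\frac{V(t)-V(\bar s)}{t-\bar s}\qquad\text{whenever }\bar s<t<s.\tag{14}$$

Choose nonzero functions $e_0,\dots,e_k,\ell\in C_c^\infty(B_{1/2})$ with values in $[0,1]$, pairwise disjoint supports and $e_0(0)=1$. Consider the functions

$$y=1-|x|^2+se_0+\sum_{i=1}^k\beta_ie_i+\theta\ell,\qquad0\le s,\theta\le\rho,\quad|\beta_i|\le\rho.$$

We fix $\rho\in(0,1)$ so small that each of them satisfies $-\Delta y\ge1$ in $\Omega$ and $y\ge1/2$ in $B_{1/2}$, and attains its maximum $1+s$ only at the origin. Since the supports are disjoint,

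$$\int_\Omega\ell\,(-\Delta y+y^3)\,dx=C_0+\Pi(\theta).$$

Here $C_0$ is a constant and $\Pi(\theta)=\pi_1\theta+\pi_2\theta^2+\pi_3\theta^3$, with all $\pi_i>0$.

Let $\eta\in(0,\rho]$. Normalize $V$ by $V(\eta)=\Pi(\rho)$, and define for $s\in[0,\eta]$

$$y_s=1-|x|^2+se_0+\rho\sum_{i=1}^k\gamma_i(s/\eta)e_i+\Pi^{-1}(V(s))\,\ell,\qquad u_s=-\Delta y_s+y_s^3.$$

The controls $u_s$ are smooth and positive, and they form a compact subset of a finite-dimensional space. Let $K$ be their convex hull. Each $u\in K$ has the form $u=\int u_s\,d\lambda(s)$, with $\lambda$ a finitely supported probability measure on $[0,\eta]$, and

$$J(u)=-C_0-\int V\,d\lambda.$$

*Step 2: a lower bound for the states.* For such a control put $\tilde y=\int y_s\,d\lambda$ and

$$D=u-(-\Delta\tilde y+\tilde y^3)=\int(y_s-\tilde y)^2(y_s+2\tilde y)\,d\lambda(s).$$

The function $D$ is supported in $B_{1/2}$, and

$$D\ge\frac34\iint(y_s-y_{s'})^2\,d\lambda(s)\,d\lambda(s').$$

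We have $(-\Delta+d)(y_u-\tilde y)=D$ with $0\le d\le\Lambda$, where $\Lambda$ is independent of $\eta$, $E$ and $\lambda$. The Green function of $-\Delta+\Lambda$ with pole $0$ has a positive lower bound in $B_{1/2}$. By comparison and the lower estimate for $\gamma$,

$$y_u(0)\ge1+\int s\,d\lambda+\frac{c_*}{\eta}\iint|s-s'|\,d\lambda(s)\,d\lambda(s'),$$

where $c_*>0$ is independent of $\eta$, $E$ and $\lambda$. We now fix $\eta$ so that $c_*/\eta\ge1+3C_*$.

Let $\bar s$ be a median of $\lambda$ and put $\omega=\int|s-\bar s|\,d\lambda$. A median minimizes the mean absolute deviation, so the double integral is at least $\omega$. Also $\int s\,d\lambda\ge\bar s-\omega$. Therefore

$$y_u(0)\ge1+\bar s+3C_*\omega.\tag{15}$$

Since $\max y_s=1+s$, it follows that $\delta_0=1$ and that $u_t$ is feasible for $(P_{1+t})$.

*Step 3: $u_t$ is the unique solution of $(P_{1+t})$.* Let $u$ be feasible. By (15), $\bar s+3C_*\omega\le t$. If $\omega=0$, then $u=u_{\bar s}$, and $J(u)>J(u_t)$ unless $\bar s=t$.

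If $\omega>0$, then $\bar s<t$. Using $\lambda([0,\bar s])\ge1/2$ and (14), we obtain

$$\begin{aligned}\int(V-V(t))\,d\lambda&\le-\frac12\big(V(t)-V(\bar s)\big)+\int_{\{s>t\}}\big(V(s)-V(\bar s)\big)\,d\lambda(s)\\&\le\big(V(t)-V(\bar s)\big)\Big(-\frac12+\frac{C_*\omega}{t-\bar s}\Big)<0.\end{aligned}$$

Thus again $J(u)>J(u_t)$.

*Step 4: there is no multiplier for $t\in E$.* Suppose that (8)–(10) holds at $u_t$ with $\bar\alpha=1$. Then $\bar\nu=\beta\delta_{[0]}$ for some $\beta\ge0$. For $s\in(t,\eta]$ put $\xi=y_s-y_t$. Testing (10) with $u_s$ gives

$$V(s)-V(t)\le\int_\Omega\bar p\,(u_s-u_t)\,dx=\beta(s-t)+\int_\Omega\bar p\,(3y_t+\xi)\xi^2\,dx.$$

Now $\bar p\in L^1(\Omega)$, $\Pi^{-1}$ is Lipschitz on $[0,\Pi(\rho)]$, and $\gamma$ is Hölder continuous with exponent $1/2$. Hence

$$V(s)-V(t)\le C\big(s-t+(V(s)-V(t))^2\big),$$

with $C$ independent of $s$. Divide by $V(s)-V(t)$ and let $s\searrow t$. Since $V$ is continuous and $V'(t)=+\infty$, we obtain $1\le0$, a contradiction. ■

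**Remark 2** *The set $E$ can be a dense $G_\delta$ subset of $(0,\eta)$ of Hausdorff dimension one. For general convex $K$, the qualified conditions can therefore fail at the generic level of an interval in the sense of Baire. Since all the controls in Theorem 4 are positive, a sign condition without the existence of centres is not sufficient either.*
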